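\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\EE{\mathbb E}
\def\KK{\mathbb K}
\def\CV{\mathcal V}
\def\CA{\mathcal A}

\title{Lower bounds for multilevel methods for Mimetic Finite Difference discretizations without shape regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove unconditional lower bounds for preconditioners of the Poisson equation on arbitrary triangulations of the square with $N$ vertices. In the worst case, a linear preconditioner applied in $O(\log N)$ parallel stages needs $\Theta(N\log N)$ operations to have a condition number independent of the element shapes, whatever is spent on its setup. The same sharp bound holds for the storage of stable, uniformly convergent multigrid cycles with $O(\log N)$ levels, including those with sequential Gauss--Seidel smoothers and non-Galerkin coarse operators. Stable cycles whose storage is linear and decreases geometrically with the level fail already at polynomial aspect ratios. Finally, for suitable diffusion tensors with anisotropy ratio at most $N^{10}$ on a uniform mesh, a stable, uniformly convergent cycle with local interpolation and smoothing needs $\Omega(N)$ nonzeros in each of $\Omega(\log N)$ coarse matrices.
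\end{abstract}

\section{Introduction}

Mimetic finite difference (MFD) methods \cite{BBL} are attractive because they can be written down on almost any polygonal mesh. The theory of their solvers is less general. Antonietti, Verani and Zikatanov \cite{AVZ} constructed a uniform two-level preconditioner on shape-regular meshes. They stressed that optimality depends on keeping the coarse matrices sparse, achieved this with a non-Galerkin coarse operator, and indicated a multilevel extension. Multigrid and auxiliary space methods have since been analyzed for virtual elements \cite{ABBV,Zhu} and for hybrid high-order methods \cite{BM}, again under regularity assumptions on the mesh. For shape-regular meshes and scalar coefficients, the lowest order stiffness matrix is spectrally equivalent to a graph Laplacian \cite{AVZ,BHV}, and every graph Laplacian has an approximate inverse that can be applied in linear time \cite{KLPSS}.

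This equivalence is lost on distorted meshes and for anisotropic coefficients. The design of robust methods of low complexity for variable anisotropy is singled out as a main challenge in \cite{BBKL}; see \cite{SAWT} for recent experiments and \cite[Section~2.1]{Simons} for related open questions. On any planar mesh with $N$ vertices and boundedly many vertices per element, nested dissection applies the exact inverse in $O(N\log N)$ operations after the factorization \cite{George,LRT}. On a square grid this is optimal among elimination orderings \cite{HMR}, but such a bound says nothing about preconditioners, as multigrid for the five-point Laplacian shows. The hardness results of \cite{KZ} concern other classes of matrices and are conditional. We know of no published result that excludes a multigrid method of cost $O(N)$ converging uniformly on all planar meshes.\\

Our aim is to exclude it, and to determine the cost that is really needed. We prove the following.
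\begin{enumerate}[(i)]
\item For the Poisson equation on triangulations of the square, a linear preconditioner with $O(\log N)$ parallel stages needs $\Omega(N\log N)$ operations in the worst case. Below this threshold its condition number grows linearly with the aspect ratio (Corollary~\ref{cor:sharp}). The same threshold holds for the storage of stable multigrid cycles with $O(\log N)$ levels, even with sequential smoothers (Theorem~\ref{th:mg}(a)). Nested dissection attains both bounds (Theorem~\ref{th:upper}).
\item Stable cycles whose storage is $O(N)$ and decreases geometrically with the level fail to converge uniformly already on meshes of aspect ratio $N^{O(1)}$ (Theorem~\ref{th:mg}(b)).
\item For suitable tensors with anisotropy ratio at most $N^{10}$ on a uniform mesh, the coarse matrices cannot be sparsified. In a stable, uniformly convergent cycle with local interpolation and smoothing, each of the first $\Omega(\log N)$ coarse matrices has more than $N/120$ nonzeros (Theorem~\ref{th:coarse}).
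\end{enumerate}
Stability is defined in Assumption~\ref{as:stable}; it holds for the usual V- and W-cycles. The setup is never charged, and in (i) and (ii) no locality is assumed. The results do not cover nonlinear cycles or general sequential algorithms, such as incomplete factorizations. The meshes that give the full logarithmic factor in (i) have exponentially large aspect ratios.

The proof of (i) and (ii) starts from the dimension argument of Shoup and Smolensky \cite{SS}, see also \cite{KV}, which concerns the exact computation of a matrix. We show that any good preconditioner must approximately evaluate a certain averaging recursion. We then make the dimension argument stable under approximation, simultaneously for all sparsity patterns. The paths that dominate the recursion are the consistent digital segments of \cite{CPS}. Large minors of their incidence matrix are also obtained, for a different purpose, in \cite[Appendix~F]{Bits}; we prove in full the estimate that we need and claim no priority for it.\\

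Section~\ref{sec:model} describes the discretization and the meshes. Section~\ref{sec:prec} defines the methods and their cost, and gives the upper bound. Section~\ref{sec:paths} contains the combinatorial estimate, and Section~\ref{sec:lower} the lower bounds.

\section{Model problem and its mimetic discretization}\label{sec:model}

Let $\Omega\subset\R^2$ be a polygon; in all lower bounds it is the unit square. We look for $u\in H^1_0(\Omega)$ with
\[
\int_\Omega \KK\nabla u\cdot\nabla v=\int_\Omega fv\qquad\forall v\in H^1_0(\Omega).
\]
Except in Section~\ref{sec:coarse}, we take $\KK=I$. The symbol $\lesssim$ hides an absolute constant unless stated otherwise. We write $\norm{u}_X^2=(Xu,u)$ for a symmetric positive definite (SPD) matrix $X$, and $\nnz$ for the number of nonzero entries.

\subsection{Mimetic finite difference discretization}

Consider a conforming partition of $\Omega$ into simple polygons $E$, with $N$ vertices in all. Its \emph{aspect ratio} is $\max_E\operatorname{diam}(E)^2/|E|$. The nodal MFD method \cite{BBL,AVZ} has one unknown per interior vertex, and its SPD matrix $A$ is assembled from element matrices. Each of these is the sum of a consistency term and a stabilization term that vanishes on linear functions. On a triangle every nodal vector is linear. Hence on a triangulation
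\[
\norm{u}_A^2=\int_\Omega\KK\nabla u\cdot\nabla u,
\]
where $u$ also denotes the piecewise linear interpolant. Our lower bounds use triangles only, so they hold for every stabilization, and also for linear finite and virtual elements.

Throughout, a preconditioner $B$ approximates $A^{-1}$, and $\kappa(BA)$ is the ratio of the extreme eigenvalues of $BA$. The first lemma shows that $B$ can be used to extend nodal data with small energy.

\begin{lemma}\label{lm:ext}
Let $\mathsf E^T$ be the restriction to a subset of the unknowns. Suppose that $B$ is SPD with $\kappa(BA)\le\kappa$, or that $B$ is any matrix with $\norm{I-BA}_A\le1-2\kappa^{-1/2}$. Then, for every $g$, the vector $u=B\mathsf E(\mathsf E^TB\mathsf E)^{-1}\mathsf E^Tg$ satisfies
\[
\mathsf E^Tu=\mathsf E^Tg,\qquad\norm{u}_A^2\le\kappa\norm{g}_A^2.
\]
\end{lemma}
\begin{proof}
In both cases $(Bf,f)>0$ for $f\ne0$, so $u$ is well defined, and the first identity is clear. Write $u=Bf$ with $f$ in the range of $\mathsf E$. Then
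\[
(Bf,f)=(g,f)\le\norm{g}_A\norm{f}_{A^{-1}}.
\]
In the first case, scale $B$ so that $A^{-1}\le B\le\kappa A^{-1}$. Then $(Bf,f)\le\norm{g}_A^2$ and $\norm{u}_A^2\le\kappa(Bf,f)$. In the second case, use $(Bf,f)\ge2\kappa^{-1/2}\norm{f}_{A^{-1}}^2$ and $\norm{u}_A\le2\norm{f}_{A^{-1}}$.
\end{proof}

\subsection{Domain partitioning}

Let $M$ be a power of $3$, larger than a suitable absolute constant, and let $\CV=\{0,\dots,M-1\}\times\Z_M$. The nodes $(r,y)$ with a given $r$ form the $r$th \emph{ring}, and those of ring $0$ are the \emph{sources}. For $v=(r,y)$ with $r\ge1$ we put $v'=(r-1,y)$ and $v''=(r-1,y-1)$. Given $0<\alpha\le1/M$ and weights $a(v)\in[\alpha,1-\alpha]$, define the residuals
\[
\rho_u(v)=u(v)-a(v)u(v')-(1-a(v))u(v'').
\]
Let $G_i$ be the function with zero residuals that equals $1$ at $(0,i)$ and $0$ at the other sources. Then $0\le G_i\le1$. If $u$ agrees with $G_i$ at the sources, induction on $r$ gives
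\begin{equation}\label{eq:maxp}
\max|u-G_i|\le M\max|\rho_u|.
\end{equation}
Algorithm~\ref{alg:mesh} builds a mesh on which the Dirichlet energy penalizes these residuals. It applies classical corner cutting to a convex polygon and opens each hanging node into a thin triangle.

\begin{algorithm}[ht]
\caption{Triangulation of the square $[-1,2]^2$.}\label{alg:mesh}
\begin{algorithmic}[1]
\State Set $X(0,y)=(y/M,y^2/M^2)$ for $y=0,\dots,M-1$.
\State Set $X(v)=a(v)X(v')+(1-a(v))X(v'')$ on the rings $1,\dots,M-1$.
\State Let $x_*$ be the mean of the points $X(M-1,y)$. Place the vertex $v=(r,y)$ at $X^\eps(v)=x_*+(1-\eps)^r(X(v)-x_*)$.
\State For each $v=(r,y)$ with $r\ge1$, form the \emph{cap} $(v'',v',v)$ and the \emph{corner} $(v,v',(r,y+1))$.
\State Triangulate the inside of the last ring and the outside of ring $0$ in a fixed way, using no further vertices except the four corners of the square.
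\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:mesh}
Let $\mu=\alpha^{5M}$ and $0<\eps\le\mu^2$. Algorithm~\ref{alg:mesh} gives a conforming triangulation of aspect ratio at most $18/(\mu\eps)$. Every continuous piecewise linear $u$ satisfies
\[
\int|\nabla u|^2\ge\frac{\mu}{2\eps}\max\rho_u^2.
\]
If $\rho_u=0$, then $\int|\nabla u|^2\lesssim M^2\mu^{-1}\max u^2$.
\end{lemma}
\begin{proof}
Let $[\cdot,\cdot,\cdot]$ denote oriented area, which is affine in each argument. We first take $\eps=0$. Three cyclically ordered points of ring $0$ span an area of at least $M^{-3}$. The area of such a triple on ring $r$ is a convex combination of areas of triples on ring $r-1$. Each of these is cyclically ordered or has a repeated point, and the triple with the same indices has weight at least $\alpha^3$. Hence all rings are strictly convex, and all these areas are at least $\alpha^{3M}M^{-3}$.

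A corner has at least $\alpha^2$ times the area of a triple of consecutive points on the previous ring. The point $x_*$ is a convex combination of the points of any ring with weights at least $\alpha^M/M$. Therefore $[X(v''),X(v'),x_*]\ge\alpha^{4M}M^{-4}$. The triangles outside ring $0$ have their vertices in $M^{-2}\Z^2$, so their areas are at least $M^{-4}/2$. All these bounds exceed $2\mu$.

Passing from $X$ to $X^\eps$ changes each area by $O(M\eps)\le\mu$. Put $Y=a(v)X^\eps(v')+(1-a(v))X^\eps(v'')$. Then
\begin{equation}\label{eq:apex}
X^\eps(v)=Y+\eps(x_*-Y).
\end{equation}
So the cap at $v$ lies in the triangle $T_v=(X^\eps(v''),X^\eps(v'),x_*)$ and has oriented area $\eps|T_v|\ge\eps\mu$. Every other triangle has area at least $\mu$. This proves the bound on the aspect ratio.

The oriented boundaries of the caps and corners between two consecutive rings add up to the outer ring minus the inner one. Since all triangles are positively oriented, their indicator functions add up almost everywhere to the difference of the indicator functions of these two convex polygons. Thus they tile the region between the rings. Each interior edge of the mesh is a full side of two triangles on opposite sides of it, so the tiling is conforming.

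On the cap at $v$, \eqref{eq:apex} gives $\rho_u(v)=\eps\nabla u\cdot(x_*-Y)$ with $|x_*-Y|^2\le2$. This proves the lower bound on the energy. If $\rho_u(v)=0$, the affine extension of $u$ from the cap to $T_v$ takes the value $u(Y)$ at $x_*$. Its energy on $T_v$ is therefore $\lesssim\mu^{-1}\max u^2$. The same bound holds on each triangle that is not a cap, and there are $O(M^2)$ triangles.
\end{proof}

We divide the unit square into $J=n^2$ equal squares, called \emph{patches}, and put a scaled copy of this mesh in each of them. Every patch has its own weights. Energies and aspect ratios are invariant under scaling, and
\begin{equation}\label{eq:N}
N=n^2M^2+(n+1)^2,\qquad JM^2\le N\le2JM^2.
\end{equation}

\section{Multilevel preconditioners}\label{sec:prec}

\subsection{Linear algorithms and their cost}

A \emph{linear algorithm} starts from the entries of a vector $f$ and runs through $d$ stages. Each stage computes new scalars, as linear combinations of entries of $f$ and of scalars from earlier stages. Some of the scalars form the output $Bf$. For example, a sparse matrix--vector product is one stage. The \emph{pattern} of the algorithm consists of all these data except the values of the coefficients. Both the pattern and the real coefficients may depend on $A$ in any way.

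Let $s_j\ge1$ be the total number of terms in stage $j$. We define the \emph{work} and the \emph{weighted work} by
\[
S=\sum_{j=1}^ds_j,\qquad W=\sum_{j=1}^ds_j\Bigl(1+\log\Bigl(1+\frac N{s_j}\Bigr)\Bigr).
\]
Each summand of $W$ is increasing and concave in $s_j$. Hence
\begin{equation}\label{eq:WS}
S\le W\le S\bigl(1+\log(1+dN/S)\bigr).
\end{equation}

\subsection{Multigrid cycles}

A W-cycle or a Gauss--Seidel sweep may need very many stages, so we treat multigrid cycles separately. Let $A_0=A$, and let $A_1,\dots,A_L$ be SPD matrices of order at most $N$, not necessarily of Galerkin type. Let $P_\ell$ be a prolongation from level $\ell$ to level $\ell-1$, and put $Q_0=I$, $Q_\ell=P_1\cdots P_\ell$. Let $D_\ell$ be the block diagonal part of $A_\ell$ for some partition of the unknowns. Point smoothers correspond to blocks of size one. The coarsest level is a single block, so $D_L=A_L$. We set $B_L=A_L^{-1}$ and define $B_\ell$ for $\ell<L$ by Algorithm~\ref{alg:cycle}.

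\begin{algorithm}[ht]
\caption{Multigrid cycle: $u=B_\ell f$.}\label{alg:cycle}
\begin{algorithmic}[1]
\State Start from $u=0$ and perform a fixed sequence of steps of the following two kinds. The matrix $R$ and the scalar $\sigma$ may change from step to step.
\State \emph{Smoothing:} $u\gets u+R(f-A_\ell u)$.
\State \emph{Coarse grid correction:} $u\gets u+\sigma P_{\ell+1}B_{\ell+1}P_{\ell+1}^T(f-A_\ell u)$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:stable}
The cycle is \emph{$\gamma$-stable} for some $\gamma\ge2$. This means that on every level
\begin{enumerate}[(a)]
\item there are at most $\gamma$ steps, and $|\sigma|\le\gamma$;
\item $\norm{Rr}_{D_\ell}\le\gamma\norm{r}_{D_\ell^{-1}}$ for all $r$;
\item $\norm{P_{\ell+1}v}_{A_\ell}\le\gamma\norm{v}_{A_{\ell+1}}$ for all $v$;
\item $\norm{f-A_\ell u}_{A_\ell^{-1}}\le\gamma\norm{f}_{A_\ell^{-1}}$ after every step.
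\end{enumerate}
\end{assumption}

Point and block Gauss--Seidel satisfy (b) with constant $2$ in any ordering, because $R^{-1}+R^{-T}=D_\ell+A_\ell$. Suppose that the smoothers converge in the energy norm, $\sigma=1$, and $A_{\ell+1}\ge P_{\ell+1}^TA_\ell P_{\ell+1}$. Then (c) and (d) hold with constant $1$.

We define the \emph{storage} of level $\ell$ as
\[
S_\ell=\nnz(P_{\ell+1})+\nnz(D_\ell^{-1}),\qquad P_{L+1}=0.
\]
The off-diagonal blocks of the coarse matrices are not charged. We measure convergence by
\[
\eta=\min_{f\ne0}\frac{(B_0f,f)}{(A^{-1}f,f)}.
\]
The contraction number $\norm{I-B_0A}_A$ is at least $1-\eta$, and $\eta=\lambda_{\min}(B_0A)$ for a symmetric cycle. The next lemma reduces cycles to additive preconditioners.

\begin{lemma}\label{lm:add}
For a $\gamma$-stable cycle with $\eta>0$ and for $0\le k\le L$, the matrix
\[
C^{(k)}=\sum_{\ell<k}Q_\ell D_\ell^{-1}Q_\ell^T+Q_kA_k^{-1}Q_k^T
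\]
satisfies $\kappa(C^{(k)}A)\le N^2\gamma^{11k+4}\eta^{-2}$.
\end{lemma}
\begin{proof}
Put $C_k=A_k^{-1}$ and $C_\ell=D_\ell^{-1}+P_{\ell+1}C_{\ell+1}P_{\ell+1}^T$, so that $C_0=C^{(k)}$. By the Cauchy--Schwarz inequality $D_\ell^{-1}\le NA_\ell^{-1}$, and by (c) $P_{\ell+1}A_{\ell+1}^{-1}P_{\ell+1}^T\le\gamma^2A_\ell^{-1}$. Induction gives $C_0\le N\gamma^{3k}A^{-1}$.

Let $b_\ell$ be the best constant in $\norm{B_\ell f}_{C_\ell^{-1}}\le b_\ell\norm{f}_{A_\ell^{-1}}$. By (d), $b_k\le1+\gamma\le\gamma^2$. The definition of $C_\ell$ implies
\[
\norm{v}_{C_\ell^{-1}}\le\norm{v}_{D_\ell},\qquad\norm{P_{\ell+1}v}_{C_\ell^{-1}}\le\norm{v}_{C_{\ell+1}^{-1}}.
\]
Adding the contributions of the steps, we obtain $b_\ell\le\gamma^2\max(\gamma\sqrt N,\gamma^2b_{\ell+1})$. Thus $b_0\le\sqrt N\gamma^{4k+2}$. Finally,
\[
\eta\norm{f}_{A^{-1}}^2\le(B_0f,f)\le b_0\norm{f}_{A^{-1}}\norm{f}_{C_0},
\]
so $C_0\ge(\eta/b_0)^2A^{-1}$.
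\end{proof}

The recursion for $C_\ell$ applies $C^{(L)}$ with at most two stages per level, and those of level $\ell$ have at most $S_\ell$ terms each.

\subsection{An upper bound}

The following is nested dissection \cite{George,LRT}, written as a cycle. We include the proof to show that it belongs to both classes above.

\begin{theorem}\label{th:upper}
Consider a conforming polygonal mesh with at most $n_0$ vertices per element. There is a $2$-stable cycle with $B_0=A^{-1}$, $L\lesssim\log N$ and $S_\ell\lesssim N$. Moreover, $A^{-1}$ can be applied with $d\lesssim\log N$ and $S\lesssim N\log N$. The constants depend only on $n_0$.
\end{theorem}
\begin{proof}
A planar graph with $m$ weighted nodes has a set of $O(\sqrt m)$ nodes that separates the others into two parts, each with at most $2/3$ of the weight \cite{LT}. Apply this to the vertex--element incidence graph of a set $T$ of at least two elements, with unit weights on the elements. Assign the elements of the separator one at a time to the smaller part. This splits $T$ into two sets of at most $2|T|/3$ elements that share $O(|T|^{1/2})$ vertices. Recursion gives a binary tree of depth $O(\log N)$.

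Assign each unknown to the smallest set $T$ of the tree that contains all its elements. The set $F_T$ of unknowns assigned to $T$ has size $O(|T|^{1/2})$. Let $\partial T$ be the set of vertices that $T$ shares with elements outside it. The children of $T$ satisfy $|\partial T_1|+|\partial T_2|\le|\partial T|+O(|T|^{1/2})$. So the sum $\Sigma_j$ of $|T|^{1/2}|\partial T|$ over the sets at depth $j$ satisfies
\[
\Sigma_0=0,\qquad\Sigma_{j+1}\le\sqrt{2/3}\,\Sigma_j+O(N).
\]
Hence $\Sigma_j\lesssim N$.

Eliminate the sets $F_T$ one depth at a time, starting from the bottom, and let $A_\ell$ be the successive Schur complements. When $F_T$ is eliminated, it is coupled only to itself and to $\partial T$. With $F$ the unknowns eliminated from $A_\ell$ and $F'$ the remaining ones, set
\[
R=\begin{pmatrix}A_{FF}^{-1}&0\\0&0\end{pmatrix},\qquad P_{\ell+1}=\begin{pmatrix}-A_{FF}^{-1}A_{FF'}\\I\end{pmatrix}.
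\]
Take the sets $F_T$ and the single unknowns of $F'$ as the blocks of $D_\ell$. Then $S_\ell\lesssim N+\sum_T|F_T|(|F_T|+|\partial T|)\lesssim N$. We have $A_\ell^{-1}=R+P_{\ell+1}A_{\ell+1}^{-1}P_{\ell+1}^T$, and the two terms correspond to complementary $A_\ell$-orthogonal projections. This gives both claims.
\end{proof}

\section{Sums of cheapest paths}\label{sec:paths}

A \emph{path} in $\CV$ starts at a source and moves by flat steps $v'\to v$ and rising steps $v''\to v$. We identify it with the incidence vector in $\Z^\CV$ of its nodes. A \emph{schedule of size $m$} is a permutation $w$ of $\{1,\dots,m-1\}$. We think of $w(j)$ as the time at which the index $j$ is switched on, and put
\[
y_w(t,r)=\#\{j\le r:w(j)\le t\},\qquad0\le t,r<m.
\]
Given a schedule of size $M$, let a rising step into ring $r$ cost $w(r)$, and let flat steps be free. Paths with the same endpoints have the same number of rising steps, so exactly one of them is \emph{cheapest}. In particular, the $M^2$ paths
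\begin{equation}\label{eq:lines}
r\mapsto(r,\,i+y_w(t,r)),\qquad0\le t<M,\quad i\in\Z_M,
\end{equation}
and all their initial segments are cheapest.

We shall choose $w$ so that the sums of at most $M^2$ cheapest paths take $M^{\Omega(M^2)}$ values. The first lemma reduces this to a determinant. Its proof is the standard argument that a map of tori of nonzero degree is onto.

\begin{lemma}\label{lm:brouwer}
Let $\Gamma_1,\dots,\Gamma_p\subset\Z^p$ be lattice paths from $0$ to $v_1,\dots,v_p$ whose steps are positive unit coordinate vectors. Then $|\Gamma_1+\dots+\Gamma_p|\ge|\det(v_1,\dots,v_p)|$.
\end{lemma}
\begin{proof}
We may assume that $V=(v_1,\dots,v_p)$ is invertible. Parametrize the $i$th path continuously by $\Gamma_i(s)$, $s\in[0,1]$, and extend it by $\Gamma_i(s+1)=\Gamma_i(s)+v_i$. The map $s\mapsto\sum_i\Gamma_i(s_i)$ on $\R^p$ differs from $Vs$ by a bounded continuous function. By Brouwer's theorem it is onto.

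Choose a preimage of $x+(\frac12,\dots,\frac12)$, where $x\in\Z^p$. Each summand is a lattice point of its extended path plus a fraction in $[0,1)$ of a unit vector. All $p$ coordinates of the sum are half-integers, so these unit vectors are distinct and all the fractions equal $\frac12$. The lattice points therefore add up to $x$. Thus $\Gamma_1+\dots+\Gamma_p$ meets every coset of $V\Z^p$.
\end{proof}

\subsection{Merging schedules}

Fix a complex number $\omega$ with $|\omega|=1$ and $\operatorname{Re}\omega\le0$, and let $V_w=(\omega^{y_w(t,r)})_{t,r}$. For a matrix $U$ and a subspace $Y$, let $\vol(U|Y)$ be the product of the singular values of the restriction of $U$ to $Y$.

Consider schedules $w_1,w_2$ of sizes $m_1,m_2$. A \emph{merge} is a schedule $w$ of size $m_1+m_2$ that first switches on the index $m_1$. It then interleaves in some way the indices below $m_1$, in the order $w_1$, with those above $m_1$, in the order $w_2$. Let $x_i=x_i(t)$ count the indices of the $i$th group that are on at time $t$. Then $V_w=U(V_{w_1}\oplus V_{w_2})$, where
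\[
(Uf)(0)=f_1(0)+f_2(0),\qquad(Uf)(t)=f_1(x_1)+\omega^{x_1+1}f_2(x_2)\quad(t\ge1).
\]

A \emph{triple merge} of a schedule $w$ of size $m$ switches on $2m$, then $m$, and then interleaves three copies of $w$. It is a composition of two merges. Its matrix is $U(V_w\oplus V_w\oplus V_w)$, where $U=U''(U'\oplus I)$ with $U',U''$ as above. Explicitly,
\begin{equation}\label{eq:U}
(Uf)(t)=f_1(x_1)+\omega^{x_1+1}f_2(x_2)+\omega^{x_1+x_2+2}f_3(x_3)\qquad(t\ge2).
\end{equation}
We first show that no triple merge contracts volumes too strongly.

\begin{lemma}\label{lm:loss}
The matrix $U$ of any triple merge is invertible. If $Y'\subset Y$ has codimension $k\ge1$, then
\[
\vol(U|Y)\ge\Bigl(\frac k{50m}\Bigr)^{2k}\vol(U|Y').
\]
\end{lemma}
\begin{proof}
Consider first a merge of two schedules, and let $F=Uf$ and $\tilde f_1(x)=\omega^{-x-1}f_1(x)$. For $t\ge1$ we have $\omega^{-x_1-1}F(t)=\tilde f_1(x_1)+f_2(x_2)$. The increments of this sequence list those of $\tilde f_1$ and $f_2$, each exactly once. Their squared moduli add up to at most $4\norm{F}^2$. Since $|1-\omega|\ge1$, we also have $|f_1(0)|^2+|f_2(0)|^2\le4\norm{F}^2$.

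We recover $\tilde f_1$ and $f_2$ from these data by summation. The $j$th largest singular value of the summation matrix of order $m_i$ is
\[
\Bigl(2\sin\frac{(2j-1)\pi}{4m_i+2}\Bigr)^{-1}\le\frac{2m_i}j.
\]
Hence the $j$th largest singular value of $U^{-1}$ is at most $2\sqrt8\,(m_1+m_2)/j$.

For a triple merge, the $j$th largest singular values of $U''^{-1}$ and $U'^{-1}\oplus I$ are thus at most $18m/j$. So the product of the $k$ largest singular values of $U^{-1}$ is at most $((18m)^k/k!)^2\le(50m/k)^{2k}$. The ratio $\vol(U|Y')/\vol(U|Y)$ is the volume factor of the map $UY/UY'\to Y/Y'$ induced by $U^{-1}$. This map is a compression of $U^{-1}$ between spaces of dimension $k$, and the claim follows.
\end{proof}

Next we show that a suitable merge expands subspaces of small relative dimension. In Algorithm~\ref{alg:merge} the first and third copies run together, so that their entries are repeated in $Uf$. The second copy runs slowly and supplies random phases, which keep the other two from cancelling. To \emph{advance} a copy means to switch on its next index. All random choices are independent.

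\begin{algorithm}[ht]
\caption{Random triple merge, for odd $m$ and an integer $\nu\ge3$.}\label{alg:merge}
\begin{algorithmic}[1]
\State Draw $s\in\{1-m,\dots,m-1\}$ and $b\in\{0,\dots,(m-1)/2\}$ uniformly.
\State Advance copy 2 exactly $b$ times.
\State If $s\ge0$, advance copy 3 exactly $s$ times; otherwise advance copy 1 exactly $-s$ times.
\While{$x_1<m-1$ and $x_3<m-1$}
\State Advance copy 1, then copy 3. If $\nu$ divides $x_1$, advance copy 2 with probability $\frac12$.
\EndWhile
\State Finish copies 1 and 3, and then copy 2.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:gain}
There is an absolute constant $\nu$, a power of $3$, with the following property. Let $m\ge\nu^3$ be a power of $3$, and let $Y\subset\mathbb C^m$ have dimension $p=m/\nu^2$. Then Algorithm~\ref{alg:merge} gives
\[
\EE\log\vol(U|Y\oplus Y\oplus Y)\ge p/20.
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto $Y$. Define subsets of $\{0,\dots,m-1\}$ by
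\[
I_1=\{x:1\le x+s\le m-1\},\qquad I_2=\{x:b\le x\le b+m/\nu\},
\]
and put $t_i=\sum_{x\in I_i}\Pi(x,x)$. Then $\EE t_1\ge p/3$ and $\EE t_2\le4p/\nu$.

\emph{Step 1: the cross term.} The pair $(x_1,x_3)$ moves from $(0,0)$ to $(m-1,m-1)$ by unit steps. Call a pair interior if neither entry is $0$ or $m-1$. The interior pairs that are visited are exactly those with $x_3-x_1\in\{s,s-1\}$. For these pairs let $Z(x_1,x_3)=\omega^{x_1+x_2+2}$, with $x_2$ taken at the first visit. Let $Z$ vanish elsewhere, and write $Z=Z_0+Z_1$, where $Z_e$ is supported on $x_3-x_1=s-e$.

Condition on $s$ and $b$. Between the first visits to two pairs in the support of $Z_e$ whose rows differ by $j$, at least $\lfloor|j|/\nu\rfloor$ coins are tossed. Since $|1+\omega|/2\le2^{-1/2}$, the expectation of one entry times the conjugate of the other has modulus at most $2^{-\lfloor|j|/\nu\rfloor/2}$. Also $\sum_x|\Pi(x,x+j)|\le p$, because $2|\Pi(x,x')|\le\Pi(x,x)+\Pi(x',x')$. We expand the Frobenius norm $\norm{\Pi Z_e\Pi}_F^2=\operatorname{tr}(\Pi Z_e\Pi Z_e^*)$ and average over $s$:
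\[
\EE\norm{\Pi Z_e\Pi}_F^2\le\frac1m\sum_{j\in\Z}2^{-\lfloor|j|/\nu\rfloor/2}\Bigl(\sum_x|\Pi(x,x+j)|\Bigr)^2\le\frac{7\nu p^2}m=\frac{7p}\nu.
\]
Hence $\EE\norm{\Pi Z\Pi}_F^2\le28p/\nu$.

\emph{Step 2: a good subspace.} Let $Y_{13}$ consist of the vectors $(f_1,0,f_3)\in Y\oplus0\oplus Y$ with two properties: $f_1$ and $f_3$ vanish at $0$ and $m-1$, and $f_3$ is orthogonal to the right singular vectors of $\Pi Z\Pi$ with singular value above $0.01$. Let $Y_2\subset0\oplus Y\oplus0$ be spanned by the eigenvectors of the form $\sum_{x\in I_2}|f_2(x)|^2$ on $Y$ with eigenvalue at most $0.01$. The codimension $k$ of $Y_{13}\oplus Y_2$ in $Y\oplus Y\oplus Y$ satisfies
\[
k\le4+10^4\norm{\Pi Z\Pi}_F^2+100\,t_2.
\]
Since $p\ge\nu$, we get $\EE k\lesssim p/\nu$.

\emph{Step 3: its volume.} Let $T_2$ be the set of times $t\ge2$ at which $(x_1,x_3)$ is $(0,0)$ or $(m-1,m-1)$. Let $T_1$ be the set of times of first visits to the other pairs. Every index occurs in each position of a visited pair. Every nonzero $x\in I_1$ occurs at least twice in the first position, namely in $(x,x+s-1)$ and $(x,x+s)$. For $f\in Y_{13}$, \eqref{eq:U} therefore gives
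\[
\sum_{t\in T_1}|(Uf)(t)|^2\ge\norm{f}^2+\sum_{x\in I_1}|f_1(x)|^2-2|f_1^*Zf_3|\ge0.99\Bigl(\norm{f}^2+\sum_{x\in I_1}|f_1(x)|^2\Bigr).
\]
The last sum defines a form on $Y_{13}$ with eigenvalues in $[0,1]$ and trace at least $t_1-k$.

The vectors of $UY_{13}$ vanish on $T_2$. During $T_2$ the counter $x_2$ takes every value outside $I_2$. So for $f\in Y_2$, the squared distance from $Uf$ to $UY_{13}$ is at least $\sum_{t\in T_2}|(Uf)(t)|^2\ge0.99\norm{f}^2$. Using $\log(1+\lambda)\ge\lambda\log2$ on $[0,1]$, we obtain
\[
2\log\vol(U|Y_{13}\oplus Y_2)\ge3p\log0.99+(t_1-k)\log2.
\]

\emph{Step 4: conclusion.} By Lemma~\ref{lm:loss}, passing to the whole space lowers this bound by at most $4k\log(50m/k)$. This function of $k$ is increasing and concave on $[0,3m]$. Jensen's inequality gives
\[
2\,\EE\log\vol(U|Y\oplus Y\oplus Y)\ge p\Bigl(\frac{\log2}3+3\log0.99-O\Bigl(\frac{\log\nu}\nu\Bigr)\Bigr).
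\]
The first two terms in the bracket add up to more than $0.2$, so the right side exceeds $p/10$ for large $\nu$.
\end{proof}

\subsection{The number of sums}

\begin{theorem}\label{th:sums}
There is an absolute constant $c_0>0$ such that, for every sufficiently large power $M$ of $3$ and a suitable schedule of size $M$, the set $\CA\subset\Z^\CV$ of sums of at most $M^2$ cheapest paths satisfies $\log|\CA|\ge c_0M^2\log M$.
\end{theorem}
\begin{proof}
Let $\mathcal R$ be the set of $M$th roots of unity with nonpositive real part, so that $|\mathcal R|\ge M/3$. For $m=\nu^3,3\nu^3,\dots,M$ we construct a schedule $w$ of size $m$ and a coordinate subspace $X\subset\mathbb C^m$ of dimension $p=m/\nu^2$. We keep track of
\[
\Phi=\frac1{p|\mathcal R|}\sum_{\omega\in\mathcal R}\log\vol(V_w(\omega)|X).
\]

We start from the identity schedule and the first $p$ coordinates. The leading minor of order $p$ of $(\omega^{\min(t,r)})$ has modulus $|1-\omega|^{p-1}\ge1$, so $\Phi\ge0$. At each step we replace $w$ by a triple merge and $X$ by $X\oplus X\oplus X$. With $Y=V_w(\omega)X$, the new volume is $\vol(U|Y\oplus Y\oplus Y)\vol(V_w(\omega)|X)^3$. The distribution of the merge in Algorithm~\ref{alg:merge} does not depend on $\omega$. By Lemma~\ref{lm:gain}, some outcome therefore increases $\Phi$ by at least $1/60$. At the end,
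\[
\sum_{\omega\in\mathcal R}\log\vol(V_w(\omega)|X)\gtrsim M^2\log M.
\]

Let $\mathbf V$ be the $M^2\times M^2$ matrix whose rows are the paths \eqref{eq:lines}. It maps the vector $(f(r)\omega^y)_{r,y}$ to $((V_w(\omega)f)(t)\,\omega^i)_{t,i}$. Hence it is unitarily equivalent to the direct sum of the matrices $V_w(\omega)$ over all $M$th roots of unity. So the product of its $p|\mathcal R|$ largest singular values is $\exp(\Omega(M^2\log M))$. By the Cauchy--Binet formula, the square of this product is at most the sum of the squares of the minors of that order. There are at most $4^{M^2}$ such minors, so one of them has modulus $\exp(\Omega(M^2\log M))$.

Take the paths that index the rows of this minor. Project their initial segments, including the empty one, onto the columns of the minor. After deleting repetitions we obtain lattice paths as in Lemma~\ref{lm:brouwer}. Their sumset is contained in the projection of $\CA$, and the theorem follows.
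\end{proof}

\section{Condition number estimates}\label{sec:lower}

\subsection{Linear algorithms}

Fix $M$, $w$ and $\CA$ as in Theorem~\ref{th:sums}, and let $H=|\CA|$. For each $\beta\in\CA$, fix a representation as a sum of at most $M^2$ cheapest paths. Let $J$ and $N$ be as in \eqref{eq:N}, and put
\[
\delta=N^{-M^{10}},\qquad\tau=\tfrac12\,4^{-M}\delta,\qquad\alpha=(\tau/4)^M.
\]

We choose the weights of a patch so that the cheapest paths dominate. For $z\in[1,2]^\CV$ write $z^\beta=\prod_vz(v)^{\beta(v)}$. Let $g_i(v)$ be the sum of $\tau^{c(\pi)}z^\pi$ over all paths $\pi$ from $(0,i)$ to $v$, where $c(\pi)\le M^2$ is the cost. Let $g=\sum_ig_i$, so that $1\le g\le4^M$. On ring $r\ge1$, both $g$ and the $g_i$ satisfy
\[
g(v)=z(v)\bigl(g(v')+\tau^{w(r)}g(v'')\bigr).
\]
The weights $a(v)=z(v)g(v')/g(v)$ therefore lie in $[\alpha,1-\alpha]$, and for these weights $G_i=g_i/g$. Let $\pi$ be the cheapest path from $(0,i_\pi)$ to $v_\pi$. Any other path with these endpoints costs at least one unit more, so
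\begin{equation}\label{eq:lead}
\bigl|\tau^{-c(\pi)}g(v_\pi)G_{i_\pi}(v_\pi)-z^\pi\bigr|\le4^M\tau=\delta/2.
\end{equation}

Now fix a pattern. Let $\xi$ be a list of variables that consists of the coefficients of the algorithm and of two further groups $\lambda^b(i,y)$ and $\varphi^b(v)$. Here $b$ runs over the patches, $i,y\in\Z_M$ and $v\in\CV$, so each of these two groups has at most $N$ members. Let $B^b$ be the submatrix of $B$ on the nodes of patch $b$. For each cheapest path $\pi$, define the polynomial
\[
\Psi^b_\pi(\xi)=\tau^{-c(\pi)}\varphi^b(v_\pi)\sum_yB^b\bigl(v_\pi,(0,y)\bigr)\lambda^b(i_\pi,y).
\]
It has degree at most one in the coefficients of each stage, in $\lambda$, and in $\varphi$. Following \cite{SS}, we note that all products of at most $N$ such polynomials lie in a space of dimension at most
\begin{equation}\label{eq:dim}
\binom{2N}N^2\prod_{j=1}^d\binom{s_j+N}{s_j}\le16^Ne^W.
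\end{equation}
We say that the pattern \emph{fits} $(z_1,\dots,z_J)$ if, for some real $\xi$,
\[
|\Psi^b_\pi(\xi)-z_b^\pi|\le\delta\qquad\text{for all patches $b$ and cheapest paths $\pi$}.
\]

\begin{lemma}\label{lm:fit}
Let $c=c_0/8$, and let $M$ be sufficiently large. There are $z_1,\dots,z_J\in[1,2]^\CV$ such that no pattern with $W\le cN\log M$ fits $(z_1,\dots,z_J)$.
\end{lemma}
\begin{proof}
A pattern is specified by its outputs and by the stage, origin and target of each term. So the number of patterns in question is $\exp(O(N\log M\log N))$. We fix an integer $K\lesssim\log N$ such that this number is less than $\exp(\frac14c_0KN\log M)$. We shall build a tree of candidates of depth $K$ in which each pattern fits only a small fraction of the leaves.

\emph{Step 1: interpolation nodes.} The span of the monomials $z^\beta$, $\beta\in\CA$, has dimension $H\le(M^2+1)^{M^2}$. Its members have degree at most $M^2$ in each variable, so they are determined by their values on any grid $x+\sigma\{0,\dots,M^2\}^\CV$. Choose $H$ \emph{nodes} in the grid that maximize the modulus of the interpolation determinant. By Cramer's rule, the associated Lagrange polynomials $L_1,\dots,L_H$ are bounded by $1$ on the grid.

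Write them in the variable $\zeta=(z-x)/\sigma$. By tensor product interpolation, the moduli of their coefficients add up to $\exp(O(M^4\log M))$. A bound of the same form holds for their Lipschitz constants on $[0,M^2+1]^\CV$.

\emph{Step 2: the tree.} Let $\vartheta=\exp(-M^5)$. The root is the point $(1,\dots,1)$. The children of a point $x$ at depth $k-1$ are the $H$ nodes of the grid with origin $x$ and spacing $\sigma=\vartheta^k$. We stop at depth $K$. All points lie in $[1,2]^\CV$, and the following two properties hold for large $M$.

First, a leaf $z$ that descends from the $i$th child of $x$ is within $2M^2\vartheta$ of that child in each coordinate of $\zeta$. Hence $L_j(z)$ is within $1/(4H)$ of $1$ if $j=i$, and of $0$ otherwise.

Second, the moduli of the coefficients of $L_j$ in the variable $z$ add up to at most
\[
\exp(O(M^4\log M))\,(3/\sigma)^{M^4}=N^{O(M^9)}.
\]
Each $z^\beta$ is a product of at most $M^2$ factors $z^\pi\le2^M$. If we perturb each factor by at most $\delta$, the value $L_j(z)$ changes by at most $N^{O(M^9)}\delta\le1/(4H)$.

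The tree of candidates is the product of $J$ copies of this tree. Its vertices are $J$-tuples of vertices of equal depth, and each non-leaf has $H^J$ children.

\emph{Step 3: one pattern at one vertex.} Fix a pattern and a non-leaf vertex of the product tree. Mark a child if the pattern fits some leaf in its subtree. In the Lagrange polynomials of patch $b$ at our vertex, replace each factor $z^\pi$ by $\Psi^b_\pi(\xi)$. This gives a polynomial map $\widehat L^b(\xi)$ with values in $\R^H$. Since $JM^2\le N$, \eqref{eq:dim} shows that the vectors
\[
\widehat L^1(\xi)\otimes\dots\otimes\widehat L^J(\xi),
\]
as $\xi$ varies, span a subspace of $\R^{H^J}$ of dimension at most $16^Ne^W$. Let $\Pi$ be the orthogonal projector onto it.

Suppose that the child $I=(i_1,\dots,i_J)$ is marked. By Step 2 there is $\xi$ for which every $\widehat L^b(\xi)$ is within Euclidean distance $\frac12$ of the unit vector $e_{i_b}$. The squared cosine of the angle between these two vectors is then at least $3/4$. Hence $\norm{\Pi e_I}^2\ge(3/4)^J$. Since $\sum_I\norm{\Pi e_I}^2=\operatorname{tr}\Pi$, the fraction of marked children is at most
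\[
(4/3)^J\,16^Ne^WH^{-J}\le\exp\bigl(-\tfrac14c_0N\log M\bigr).
\]
Here we used $J\log H\ge\frac12c_0N\log M$, which follows from Theorem~\ref{th:sums} and \eqref{eq:N}.

This bound holds at every vertex. So one pattern fits at most a fraction $\exp(-\frac14c_0KN\log M)$ of the leaves. By the choice of $K$, some leaf is fitted by no pattern.
\end{proof}

We can now prove the main estimate.

\begin{theorem}\label{th:main}
There are absolute constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$ be a power of $3$, let $n\ge1$, and put
\[
N=n^2M^2+(n+1)^2,\qquad\Lambda_0=N^{M^{13}}.
\]
For every $\Lambda\ge\Lambda_0$ there is a conforming triangulation of the unit square, with $N$ vertices and aspect ratio at most $\Lambda$, whose Poisson matrix $A$ has the following property. If $B$ is applied by a linear algorithm with $W\le cN\log M$, then
\[
\norm{I-BA}_A\ge1-2\sqrt{\Lambda_0/\Lambda}.
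\]
If in addition $B$ is SPD, then $\kappa(BA)\ge\Lambda/\Lambda_0$.
\end{theorem}
\begin{proof}
Take $z_1,\dots,z_J$ from Lemma~\ref{lm:fit}, and give patch $b$ the weights defined by $z_b$. Let $\mu=\alpha^{5M}$ and $\eps=18/(\mu\Lambda)$. Both $\mu^{-1}$ and $\tau^{-M^2}$ are $N^{O(M^{12})}$. Thus $\eps\le\mu^2$, and Lemma~\ref{lm:mesh} gives a mesh of aspect ratio at most $\Lambda$.

Suppose that $B$ violates one of the two conclusions. Then Lemma~\ref{lm:ext} applies with $\kappa=\Lambda/\Lambda_0$. Fix a patch $b$ and $i\in\Z_M$. We apply the lemma to the sources of this patch and to its function $G_i$, extended by zero to all other vertices. We obtain a vector $u=B\mathsf E\lambda^b(i,\cdot)$ that agrees with $G_i$ at these sources. By the two energy bounds of Lemma~\ref{lm:mesh}, its residuals on the patch satisfy
\begin{equation}\label{eq:res}
\max\rho_u^2\le\frac{2\eps}\mu\,\kappa\norm{G_i}_A^2\lesssim\frac{M^2\eps\kappa}{\mu^2}\lesssim\frac{M^2}{\mu^3\Lambda_0}.
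\end{equation}
Let $\varphi^b$ be the function $g$ of the patch. Then $\Psi^b_\pi=\tau^{-c(\pi)}g(v_\pi)u(v_\pi)$ whenever $i_\pi=i$. By \eqref{eq:maxp}, \eqref{eq:lead} and \eqref{eq:res},
\[
|\Psi^b_\pi-z_b^\pi|\le\delta/2+N^{O(M^{12})}\Lambda_0^{-1/2}\le\delta.
\]
This holds for every $b$ and $i$. So the pattern of $B$ fits $(z_1,\dots,z_J)$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:sharp}
For every $C_0$ there is $c_1>0$ such that, for infinitely many $N$ and all $\Lambda\ge\exp(N^7)$, the following holds on some triangulation with $N$ vertices and aspect ratio at most $\Lambda$. Every SPD preconditioner for the Poisson matrix with
\[
d\le C_0\log N,\qquad S\le c_1N\log N
\]
has $\kappa(BA)\ge\exp(-N^7)\,\Lambda$.
\end{corollary}
\begin{proof}
Take $n=1$, so that $N=M^2+4$ and $\Lambda_0\le\exp(N^7)$. By \eqref{eq:WS},
\[
W\le c_1\bigl(1+\log(1+C_0/c_1)\bigr)N\log N.
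\]
This is at most $cN\log M$ if $c_1$ is small.
\end{proof}

Letting $\Lambda\to\infty$, we see that below this threshold the condition number cannot be bounded by any function of $N$. By Theorem~\ref{th:upper}, a larger multiple of $N\log N$ suffices for condition number one. The same proof excludes work $O(N)$ whenever $d=N^{o(1)}$, since then $W=o(N\log N)$.

\begin{remark}
The hard weights are not exceptional. Let $n=1$. For $\beta\in\CA$, multiply the expressions $\varphi(v_\pi)G_{i_\pi}(v_\pi)$ over the paths in its representation. This gives $H$ polynomials in $(a,\varphi)$. They are linearly independent: by \eqref{eq:lead}, after a substitution and a rescaling they tend to the monomials $z^\beta$ as $\tau\to0$.

For each pattern with $W\le cN\log M$, the corresponding products of the $\tau^{c(\pi)}\Psi_\pi$ satisfy a nontrivial linear relation, by \eqref{eq:dim}. Fix the weights $a$, and suppose that $\eps\kappa(BA)$ is not bounded below as $\eps$ and $B$ vary. By \eqref{eq:maxp} and the first two inequalities of \eqref{eq:res}, our polynomials then satisfy one of these finitely many relations at $a$, for all $\varphi$. Therefore $\kappa(BA)\ge c(a)/\eps$, with $c(a)>0$, for all weights outside a proper algebraic subset. This includes weights arbitrarily close to $\frac12$, which correspond to cutting the edges at their midpoints.
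\end{remark}

\subsection{Multigrid cycles}

\begin{theorem}\label{th:mg}
Consider the Poisson equation on triangulations of the unit square.
\begin{enumerate}[(a)]
\item For every $C_0$ there is $c_1>0$ such that, for infinitely many $N$ and all $\gamma\ge2$ and $\eta_0>0$, there is a triangulation with $N$ vertices on which every $\gamma$-stable cycle with $L\le C_0\log N$ and $\eta\ge\eta_0$ has
\[
\sum_\ell S_\ell>c_1N\log N.
\]
\item For all $C_0$, $\gamma\ge2$ and $0<\theta<1$ there is $p$ such that, for infinitely many $N$, there is a triangulation with $N$ vertices and aspect ratio at most $N^p$ on which every $\gamma$-stable cycle with $S_\ell\le C_0\theta^\ell N$ for all $\ell$ has $\eta\le1/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\eta>0$ and that $C^{(L)}$ has weighted work at most $cN\log M$. On the mesh of Theorem~\ref{th:main}, Lemma~\ref{lm:add} gives
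\begin{equation}\label{eq:eta}
\eta\le N\gamma^{6L+2}\sqrt{\Lambda_0/\Lambda}.
\end{equation}

For (a), take $n=1$. The matrix $C^{(L)}$ is applied in at most $2L+2$ stages with work at most $2\sum S_\ell$. If $\sum S_\ell\le c_1N\log N$ with $c_1$ small, then $W\le cN\log M$ as in Corollary~\ref{cor:sharp}. For large $\Lambda$, \eqref{eq:eta} contradicts $\eta\ge\eta_0$.

In (b), the weighted work of $C^{(L)}$ is at most
\[
2N\sum_{\ell\ge0}C_0\theta^\ell\bigl(1+\log(1+C_0^{-1}\theta^{-\ell})\bigr)=C_1N,
\]
where $C_1$ depends only on $C_0$ and $\theta$. Fix $M$ with $c\log M\ge C_1$, and let $n$ vary. Then $\Lambda_0$ is a fixed power of $N$. Since $1\le S_L\le C_0\theta^LN$, the factor $\gamma^{6L+2}$ is also bounded by a fixed power of $N$. The claim follows from \eqref{eq:eta} with $\Lambda=N^p$ and $p$ large.
\end{proof}

\subsection{Sparsity of the coarse grid matrices}\label{sec:coarse}

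We return to the idea in \cite{AVZ} of replacing the Galerkin coarse matrix by a sparser one. For tensor coefficients, a shorter argument shows that this cannot give an optimal local method, and it gives the full logarithmic factor at polynomial anisotropy. We use the uniform triangulation of the unit square with $N=(3n+3)^2$ vertices and diagonals in the direction $(1,1)$. The tensor $\KK$ is constant on each triangle.

\begin{lemma}\label{lm:cross}
For all large $n$ and all $\Lambda\ge2$ there is a tensor with $I\le\KK\le\Lambda I$ that has the following property. Let $C=FF^T+QZ^{-1}Q^T$, where $C$ and $Z$ are SPD, $\nnz(Z)\le N/120$, and $F$ and $Q$ have at most $\sqrt n$ nonzeros per row. Then $\kappa(CA)\gtrsim\Lambda/N^4$.
\end{lemma}
\begin{proof}
\emph{Step 1: encoding a dense matrix.} Rescale the domain to $[0,3n+2]\times[-n,2n+2]$. For $1\le i,j\le n$, consider the vertex $\mathsf c=i(1,-1)+j(1,2)$ and its neighbors
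\[
\mathsf w=\mathsf c+(-1,0),\quad\mathsf s=\mathsf c+(-1,-1),\quad\mathsf e=\mathsf c+(0,-1),\quad\mathsf n=\mathsf c+(0,1).
\]
All of them are interior. The only coincidences are $\mathsf e_{ij}=\mathsf w_{i+1,j}$ and $\mathsf n_{ij}=\mathsf s_{i,j+1}$. Given $\theta=\theta_{ij}\in[0,1]$, define
\[
\rho_1=2u_{\mathsf c}-u_{\mathsf w}-u_{\mathsf s},\quad\rho_2=u_{\mathsf e}+u_{\mathsf s}-2u_{\mathsf c},\quad\rho_3=u_{\mathsf n}-2(1-\theta)u_{\mathsf c}+(1-2\theta)u_{\mathsf w}.
\]
Each residual equals $\beta\cdot\nabla u$ on the triangle spanned by its three vertices, with $\beta=(2,1)$, $(-1,-2)$ and $(2\theta-1,1)$, respectively. These $3n^2$ triangles are distinct. We put $\KK=I+\frac{\Lambda-1}5\beta\beta^T$ on them and $\KK=I$ elsewhere. Then
\[
\norm{u}_A^2=\int|\nabla u|^2+\frac{\Lambda-1}{10}\sum_{i,j}(\rho_1^2+\rho_2^2+\rho_3^2),
\]
and
\begin{equation}\label{eq:wires}
u_{\mathsf e}=u_{\mathsf w}+\rho_1+\rho_2,\qquad u_{\mathsf n}=(1-\theta)u_{\mathsf s}+\theta u_{\mathsf w}+(1-\theta)\rho_1+\rho_3.
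\end{equation}

Call the $2n$ vertices $\mathsf w_{1j}$, $\mathsf s_{i1}$ inputs and the $n$ vertices $\mathsf n_{in}$ outputs. Let $(m_{ij})$ be any of the $n^{n^2}$ matrices with entries in $n^{-2}\{0,\dots,n-1\}$, and choose $\theta_{ij}=m_{ij}/(1-\sum_{k>j}m_{ik})$. Let $g^j$ have zero residuals, equal $1$ at $\mathsf w_{1j}$, and vanish at the other inputs and at all unused vertices. By \eqref{eq:wires}, $0\le g^j\le1$ and $g^j(\mathsf n_{in})=m_{ij}$. In particular, $\norm{g^j}_A\lesssim n$.

Let $\kappa=\kappa(CA)$, and apply Lemma~\ref{lm:ext} to $C$, the inputs and $g^j$. The resulting vector has residuals $O(n\sqrt{\kappa/\Lambda})$. By \eqref{eq:wires}, its output values $\widehat m_{ij}$ satisfy $|\widehat m_{ij}-m_{ij}|\lesssim n^2\sqrt{\kappa/\Lambda}$. So there is an absolute constant $c_2>0$ such that
\begin{equation}\label{eq:recover}
\kappa(CA)\le c_2\Lambda/N^4\quad\Longrightarrow\quad|\widehat m_{ij}-m_{ij}|<\frac1{2n^2}\quad\text{for all }i,j.
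\end{equation}

\emph{Step 2: counting.} The numbers $\widehat m_{ij}$ are entries of $C_{\rm out,in}C_{\rm in,in}^{-1}$. They depend only on $Z$ and on the $3n$ rows of $F$ and $Q$ at the inputs and outputs. For large $n$, these have at most $p=\lfloor n^2/12\rfloor$ nonzero entries in all. After deleting the columns of $F$ that vanish in these rows, there are at most $n^{5p}$ choices for the positions of the entries.

Fix the positions. By Cramer's rule, $\widehat m_{ij}$ is a quotient of polynomials of degree at most $n^3$ in the entries, with positive denominator. Its position relative to the thresholds $(k+\frac12)/n^2$, $0\le k<n$, is therefore given by the signs of $n$ such polynomials. Whenever the conclusion of \eqref{eq:recover} holds, all $n^3$ signs are nonzero and they determine $(m_{ij})$.

Warren's theorem \cite{Warren} states that $r\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables have at most $(4e\Delta r/p)^p$ sign patterns without zeros. Here this is at most $n^{6p}$. So at most $n^{11p}<n^{n^2}$ matrices $(m_{ij})$ admit a matrix $C$ with $\kappa(CA)\le c_2\Lambda/N^4$. Any of the others gives the required tensor.
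\end{proof}

For $q\ge2$, call a cycle \emph{$q$-local} if, for every $\ell$, the rows of $Q_\ell$ have at most $q^\ell$ nonzeros and the blocks of $D_\ell$ have size at most $q^{\ell+1}$. This includes every cycle with point smoothers, at most $q$ nonzeros in each row of each prolongation, and at most $q^{L+1}$ unknowns on the coarsest level. No condition is placed on the stencils of the coarse matrices.

\begin{theorem}\label{th:coarse}
For all large $n$ there is a tensor with $I\le\KK\le N^{10}I$ for which the following holds. Let $q,\gamma\ge2$ and $k_*=\lfloor\log N/(20\log(q\gamma))\rfloor$. Every $q$-local, $\gamma$-stable cycle with $\eta\ge1/N$ has $L\ge k_*$ and
\[
\nnz(A_k)>N/120\qquad\text{for }0\le k\le k_*.
\]
In particular, $\sum_k\nnz(A_k)\gtrsim N\log N/\log(q\gamma)$.
\end{theorem}
\begin{proof}
Take the tensor of Lemma~\ref{lm:cross} with $\Lambda=N^{10}$. The bound is clear for $k=0$. Let $1\le k\le\min(k_*,L)$, so that $(q\gamma)^k\le N^{1/20}$. The matrix $C^{(k)}$ has the form considered in Lemma~\ref{lm:cross}, with
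\[
F=\bigl(Q_0D_0^{-1/2},\dots,Q_{k-1}D_{k-1}^{-1/2}\bigr),\qquad Q=Q_k,\qquad Z=A_k.
\]
The rows of $F$ and $Q$ have at most $q^{2k}\le\sqrt n$ nonzeros. By Lemma~\ref{lm:add},
\[
\kappa(C^{(k)}A)\le N^4\gamma^{15k}\le N^5.
\]
If $\nnz(A_k)\le N/120$, Lemma~\ref{lm:cross} would give $\kappa(C^{(k)}A)\gtrsim N^6$, which is impossible for large $n$.

Finally, suppose that $L<k_*$. Then $\nnz(A_L)>N/120$ by what we have shown. But $A_L$ is a single block of size at most $q^{L+1}\le N^{1/20}$, a contradiction.
\end{proof}

\section{Conclusions}

Some restriction on the mesh, such as the shape regularity assumed in \cite{AVZ}, is necessary for the existence of optimal multilevel methods. On arbitrary planar triangulations, uniform preconditioning of the Poisson equation has worst-case cost $\Theta(N\log N)$, both for linear algorithms with $O(\log N)$ stages and for stable cycles with $O(\log N)$ levels. Within these classes, an approximate inverse is asymptotically no cheaper to apply than the exact one. Stable cycles with linear, geometrically decreasing storage fail already at polynomial aspect ratios. For anisotropic diffusion, sparsifying the coarse matrices of a stable local cycle does not remove the logarithmic factor.

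We have not determined whether polynomial aspect ratios already force the full logarithmic factor for the Poisson equation, nor whether the lower bound persists for linear algorithms with arbitrarily many stages.

\end{document}
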